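# On exact minimax asymptotics for smooth functions of a growing number of variables

Claude

*Autonomous unpublished manuscript*

*Key words and phrases.* High-dimensional estimation, minimax signal detection, Sobolev norms, lattice points, local limit theorem.

**Abstract**

A periodic function of $n\to\infty$ variables from a Sobolev ball of fixed smoothness $\sigma>0$ is observed in Gaussian white noise of level $\varepsilon\to0$. Ingster and Suslina found the leading term of the minimax risk and the sharp separation rates in two ranges of dimensions, separated by a gap at $n\asymp\log\varepsilon^{-1}$. Their explicit formula for the minimax error probability requires $n=O(\log\varepsilon^{-1}/\log\log\varepsilon^{-1})$.

For both of their semi-norms, we evaluate the minimax error probability up to $o(1)$ for every growth of $n$ and every separation radius tending to zero. For $\log n=o(\log\varepsilon^{-1})$ we obtain the minimax risk to second order. The formulas contain a periodic factor that depends on the arithmetic of the norm and produces three different shapes of the detection transition. We also enlarge the range of the earlier formula, and show that the new range is sharp for the Euclidean semi-norm and for non-integer $\sigma$.

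## 1 Statement of the problem

Let an unknown function $f\in L_2([0,1]^n)$ be observed in Gaussian white noise,
$$X=f+\varepsilon\dot W .$$
The function belongs to the ball $\mathcal F_n=\{f:\|f\|_{\sigma,2}\le1\}$ of a periodic Sobolev semi-norm. Two such semi-norms, (I) and (II), are defined in Section 2.1. The smoothness $\sigma>0$ is fixed, $\varepsilon\to0$, and $n=n_\varepsilon$. We write $L=\log\varepsilon^{-1}$.

In the estimation problem, the quantity of interest is
$$R^2_{\varepsilon,n}=\inf_{\hat f}\sup_{f\in\mathcal F_n}E_f\|\hat f-f\|_2^2 .$$
In the detection problem it is
$$\gamma_\varepsilon=\inf_\psi\Big\{E_0\psi+\sup_{f\in\mathcal F_n,\ \|f\|_2\ge r_\varepsilon}E_f(1-\psi)\Big\},$$
where $\psi$ runs over all tests. A family $r^*_\varepsilon$ gives *sharp separation rates* if $\gamma_\varepsilon\to0$ for $\liminf r_\varepsilon/r_\varepsilon^*>1$ and $\gamma_\varepsilon\to1$ for $\limsup r_\varepsilon/r_\varepsilon^*<1$.

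For $n=1$, sharp asymptotics are due to Pinsker [15] in estimation and to Ermakov [7] in detection. Ingster and Suslina [9] extended them to fixed $n$. For $n\to\infty$ they proved the following (Theorems 5–8 of [9]).

* The leading term of $R_{\varepsilon,n}$ and the rates $r_\varepsilon^*$ are explicit for $n=o(L)$. Different formulas hold for $n/L\to\infty$, $\log n=o(L)$.
* If $\liminf\log n/L>0$, consistent estimation is impossible, and $\gamma_\varepsilon\to1$ whenever $r_\varepsilon\to0$.
* Near $r^*_\varepsilon$, the probability $\gamma_\varepsilon$ is expressed through the volume of a ball, provided that $\limsup n\log L/L$ is less than $\min(4,8\sigma)$ for (I), or less than $4$ for (II).

Later results include tensor product classes [10], higher-order Pinsker asymptotics for a fixed ellipsoid [1], and Pinsker constants for kernel regression on spheres of polynomially growing dimension [11]. To our knowledge, the passage of $\gamma_\varepsilon$ from 1 to 0 has not been described for Sobolev balls beyond the range just stated.

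Our aim is to describe it for all $n\to\infty$ and $r_\varepsilon\to0$, and to find the risk with matching precision when $\log n=o(L)$. In particular, this closes the gap $n\asymp L$.

Section 2 contains the results. Section 3 evaluates the underlying lattice sums uniformly in the dimension and the radius. The theorems are proved in Sections 4 and 5.

## 2 Main results

### 2.1 Sobolev semi-norms

Let $\theta_l$, $l\in\mathbb Z^n$, be the coefficients of $f$ in the real trigonometric product basis. As in [9], put $\|f\|_{\sigma,2}^2=\sum_l c_l^2\theta_l^2$, where
$$\text{(I)}\quad c_l^2=\sum_{k=1}^n|2\pi l_k|^{2\sigma},\qquad\qquad \text{(II)}\quad c_l^2=\Big(\sum_{k=1}^n(2\pi l_k)^2\Big)^\sigma .$$
Set $(\eta,\rho)=(2\sigma,1)$ for (I) and $(\eta,\rho)=(2,\sigma)$ for (II). In both cases
$$c_l^2=(2\pi)^{2\sigma}S(l)^\rho,\qquad S(l)=\sum_{k=1}^n|l_k|^\eta .$$
We parametrize radii by
$$r(x)=(2\pi)^{-\sigma}x^{-\rho/2},\qquad x>0,$$
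so that $S(l)=x$ means $c_l=1/r(x)$. The letters $c,C$ without indices denote positive constants independent of $n,x,\varepsilon$.

### 2.2 Extreme problems

Let $u_\varepsilon^2$ be the minimum of $\frac12\sum v_l^4$ subject to
$$\sum v_l^2\ge r_\varepsilon^2/\varepsilon^2,\qquad \sum c_l^2v_l^2\le\varepsilon^{-2}.$$
We use Theorem 2 of [9]: *if $r_\varepsilon\to0$, then for any $n=n_\varepsilon$*
$$\gamma_\varepsilon=2\Phi(-u_\varepsilon/2)+o(1),\tag{1}$$
*where $\Phi$ is the standard normal distribution function. The minimizer has the form $\bar v_l^2=u_0^2(1-c_l^2/T_0^2)_+$, and it satisfies both constraints with equality.*

It is convenient to reduce each problem to a minimization in one variable. Part (1) below is Pinsker's argument [15] with a crude remainder.

**Lemma 1.** *(1) If $n\to\infty$, then*
$$R^2_{\varepsilon,n}=(1+O(\varepsilon^{1/3}))\min_{T>0}\mathcal E(T),\qquad \mathcal E(T)=T^{-2}+\varepsilon^2\sum_l(1-c_l/T)_+^2 .$$
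*(2) If $r_\varepsilon\to0$, then*
$$u_\varepsilon^2=\frac{r_\varepsilon^4}{2\varepsilon^4D},\qquad D=\inf_{T>1/r_\varepsilon}\ \sum_l\Big(\frac{T^2-c_l^2}{T^2-r_\varepsilon^{-2}}\Big)_+^2 .$$

**Proof.** (1) The linear estimator with weights $(1-c_l/T)_+$ has risk at most $\mathcal E(T)$. The function $\mathcal E$ is convex in $1/T$, and its minimizer satisfies
$$\varepsilon^2\sum c_l(T-c_l)_+=1,\qquad \mathcal E(T)=\varepsilon^2\sum(1-c_l/T)_+ .$$
Counting the indices with $0<c_l\le T/2$ supported on the first $n_0$ coordinates gives $T\le C(n_0)\varepsilon^{-2\sigma/n_0}$ for every fixed $n_0$. Hence $T=\varepsilon^{-o(1)}$.

For the lower bound, keep only the coordinates with $0<c_l<T$. Since $c_l\ge1$ there, it suffices to consider estimators with values in the unit ball. Put $\delta=\varepsilon^{1/2}$ and take independent
$$\theta_l\sim\mathcal N\big(0,(1-\delta)\varepsilon^2(T/c_l-1)\big).$$
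The Bayes risk is at least $(1-\delta)(\mathcal E(T)-\varepsilon^2)$.

The sum $\sum c_l^2\theta_l^2$ has mean $1-\delta$ and variance at most $\varepsilon^2T^2$. So the prior leaves $\mathcal F_n$ with probability at most $\varepsilon^2T^2/\delta^2$. As $E\|\theta\|^4\le3$, this event contributes at most $C\varepsilon T/\delta$ to the risk. Since $\mathcal E(T)\ge T^{-2}$, the total relative loss is $O(\varepsilon^{1/2}T^3)=O(\varepsilon^{1/3})$.

(2) For $T>1/r_\varepsilon$, the constraints and the Cauchy–Schwarz inequality give
$$\frac{r_\varepsilon^2}{\varepsilon^2}(T^2-r_\varepsilon^{-2})=\sum\bar v_l^2(T^2-c_l^2)\le\Big(2u_\varepsilon^2\sum(T^2-c_l^2)_+^2\Big)^{1/2}.$$
Equality holds for $T=T_0$, which also shows that $T_0>1/r_\varepsilon$. □

### 2.3 Saddle point quantities

For $\operatorname{Re}z>0$ put
$$Z(z)=\sum_{j\in\mathbb Z}e^{-z|j|^\eta}.$$
For $h>0$, let $U$ have the distribution $P(U=j)=e^{-h|j|^\eta}/Z(h)$, and set
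$$Y=|U|^\eta,\qquad m(h)=EY,\qquad v(h)=\operatorname{Var}Y,\qquad H(h)=\log Z(h)+hm(h).$$
Since $m'=-v$ and $H'=-hv$, both $m$ and $H$ decrease from $\infty$ to $0$.

Given $x>0$, define $h=h(x)$ by $nm(h)=x$. Put $z_k=h+2\pi ik$ and
$$N(x)=\frac{Z(h)^ne^{hx}}{h\sqrt{2\pi nv(h)}},\qquad 
\Pi_x(y)=\sum_{k\in\mathbb Z}\Big(\frac{Z(z_k)}{Z(h)}\Big)^n\Big(\frac h{z_k}\Big)^3e^{2\pi iky}.\tag{2}$$
The function $\Pi_x$ is 1-periodic and positive, with mean one (Section 3.1). For integer $\eta$ it depends only on $h$:
$$\Pi_x(y)=\frac{h^3}2\sum_{k\in\mathbb Z,\ k<y}(y-k)^2e^{-h(y-k)}.\tag{3}$$
The arithmetic enters the results through
$$K(x)=\inf_{s>0}\frac{4e^{s-2}}{s^2}\,\Pi_x(x+s/h),\qquad 
\Omega(x)=\inf_{s\in\mathbb R}\big\{e^{s-1}\Pi_x(x+s/h)-s\big\}.\tag{4}$$
If $\Pi_x\to1$ uniformly, then $K\to1$ and $\Omega\to0$.

For $n\to\infty$ and $\log n=o(L)$, define $x_1,x_2$ by
$$e\rho\,\varepsilon^2N(x_1)=2h(x_1)\,x_1\,r^2(x_1),\qquad e^2\varepsilon^4N(x_2)=r^4(x_2).\tag{5}$$
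Section 3.1 shows that each equation has exactly one root above a sufficiently large constant. These roots tend to infinity, and $h_j=h(x_j)$ satisfies
$$nH(h_j)\sim2jL,\qquad j=1,2.\tag{6}$$
Thus $h_j$ tends to $0$, $H^{-1}(2j/\kappa)$ or $\infty$, according as $n/L$ tends to $0$, $\kappa\in(0,\infty)$ or $\infty$.

### 2.4 Sharp asymptotics for $n\to\infty$

All statements concern both semi-norms and every $\sigma>0$, unless a condition on $\eta$ is given.

#### 2.4.1 Estimation problem

**Theorem 1.** *Let $n\to\infty$ and $\log n=o(L)$. Then*
$$R^2_{\varepsilon,n}=r^2(x_1)\Big(1+\frac{\rho\,\Omega(x_1)}{h_1x_1}+o\Big(\frac1n+\frac1{x_1}\Big)\Big),$$
*and the term containing $\Omega$ is $O(1/n+1/x_1)$. If $n=o(L)$, or if $\eta\notin\mathbb N$ and $n=O(L)$, then $R^2_{\varepsilon,n}=r^2(x_1)(1+o(1/n))$.*

The proof is in Section 4.3.

#### 2.4.2 Detection problem

The next theorem is the main result. It places no restriction on the growth of $n$.

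**Theorem 2.** *Let $n\to\infty$ and $r_\varepsilon=r(x)\to0$. Then $\gamma_\varepsilon=2\Phi(-u_\varepsilon/2)+o(1)$ with*
$$u_\varepsilon^2\sim\frac{r_\varepsilon^4}{e^2\varepsilon^4\,N(x)\,K(x)}.\tag{7}$$

**Corollary 1.** *Let $n\to\infty$, $\log n=o(L)$, and put $r_\varepsilon^*=r(x_2)$. Then $\gamma_\varepsilon\to0$ if*
$$\min(n,x_2)\,(r_\varepsilon/r_\varepsilon^*-1)\to+\infty,$$
*and $\gamma_\varepsilon\to1$ if this expression tends to $-\infty$. In particular, $r^*_\varepsilon$ are sharp separation rates. If $n/L\to\kappa\in(0,\infty)$, then*
$$R_{\varepsilon,n}\sim(2\pi)^{-\sigma}\big(n\,m(H^{-1}(2/\kappa))\big)^{-\rho/2},\qquad r_\varepsilon^*\sim(2\pi)^{-\sigma}\big(n\,m(H^{-1}(4/\kappa))\big)^{-\rho/2}.$$

These are proved in Sections 4.1 and 4.2.

We now describe the transition inside this window. Call $\alpha$ *Diophantine* if $\operatorname{dist}(k\alpha,\mathbb Z)\ge ck^{-A}$ for some $c,A>0$ and all $k\ge1$. The number $2^\eta$ is Diophantine for almost every $\eta$. By Liouville's theorem, it is so for every rational $\eta\notin\mathbb N$.

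**Theorem 3.** *Let $n\to\infty$, $\log n=o(L)$, and fix $t\in\mathbb R$.*

*(1) Assume one of the following:*

* *(a) $n=o(L)$;*
* *(b) $\eta\notin\mathbb N$ and $n=O(L)$;*
* *(c) $2^\eta$ is Diophantine and $n\le L^a$ for some $a<2^\eta/(2^\eta-1)$.*

*Then, for $r_\varepsilon=r(x_2-2t/h_2)$,*
$$\gamma_\varepsilon\to2\Phi(-e^t/2).$$

*(2) Let $\eta\in\mathbb N$, $n/L\to\kappa\in(0,\infty)$, and $x_2\to\vartheta$ modulo 1. Let $K_*$ be given by (3) and (4) with the fixed value $h=h_*=H^{-1}(4/\kappa)$. Then $K_*$ is 1-periodic and non-constant. For $r_\varepsilon=r(x_2-2t/h_2)$,*
$$\gamma_\varepsilon\to2\Phi\Big(-\frac{e^t}{2\sqrt{K_*(\vartheta-2t/h_*)}}\Big).$$

*(3) Let $\eta\in\mathbb N$ and $n/L\to\infty$, and let the fractional part of $x_2$ tend to $\vartheta\in(0,1)$. Put $k=\lfloor x_2\rfloor$ and*
$$\beta_j=\frac{r^4(j)}{2\varepsilon^4h(j)N(j)}.$$
*Then $\beta_k=(n/k)^{\vartheta+o(1)}$. For $r_\varepsilon=r(k+1-t\beta_k^{-1/2})$,*
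$$\gamma_\varepsilon\to2\Phi(-t_+/2).$$

The proof is in Section 5.1. In case (3) the transition starts at $r(k+1)$, which is exactly the length of a semi-axis of $\mathcal F_n$. The exponent in (1)(c) cannot be increased, see Remark 5.1. For non-integer $\eta$ outside (1), Theorem 2 still applies, but we do not classify the limit curves.

Finally, let
$$V(x)=\frac{(2\Gamma(1+1/\eta))^n\,x^{n/\eta}}{\Gamma(1+n/\eta)}$$
be the volume of $\{y\in\mathbb R^n:\sum|y_k|^\eta\le x\}$. Theorem 7(1) of [9] gives conditions under which
$$u_\varepsilon^2\sim\frac{r_\varepsilon^4}{e^2\varepsilon^4V(x)},\qquad r_\varepsilon=r(x).\tag{8}$$

**Theorem 4.** *Let $n\to\infty$, $n=o(L)$ and $r_\varepsilon\asymp r_\varepsilon^*$.*

*(1) For (I) with $\sigma\notin\mathbb N$, relation (8) holds if and only if*
$$n\,\varepsilon^{(4+8\sigma)/(n+4\sigma)}\to0 .$$
*In particular, it holds if $\limsup n\log L/L<4+8\sigma$, and fails if $\liminf n\log L/L>4+8\sigma$.*

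*(2) For even $\eta$, that is, for (II) or for (I) with $\sigma\in\mathbb N$, relation (8) holds if*
$$\limsup\frac{n\log\log L}{L}<\frac{4\eta}{\eta-1}.$$
*For $\eta=2$ it fails if $\liminf n\log\log L/L>8$.*

The proof is in Section 5.2. For $\eta=4,6,\dots$ we prove only sufficiency.

**Remark 2.1.** The quantity $N(x)$ is the saddle point approximation to the number of lattice points with $S(l)\le x$, without the arithmetic correction. Exponential tilting for such counts appears in Mazo and Odlyzko [12], in [6], and in Section 5 of [9]. Comminges and Dalalyan [4] applied saddle point asymptotics for Euclidean balls with $x\asymp n$ to variable selection.

Counts up to constant factors, for integer exponents and $x\le cn$, are given in [14, 5]. Hormozi, Niksiński and Wróbel [8] develop the Euclidean saddle point analysis for $x\le n^4$, with the large parameter $\min(n,x)$, and announce sharp uniform counts. The distinction between lattice and non-lattice cases goes back to Bahadur and Ranga Rao [2].

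Proposition 1 below gives an asymptotic equality for smoothed counts, for every real $\eta>0$ and all $n,x\to\infty$. The main difficulty is the case of non-integer $\eta$ with $x=o(n)$, where the terms $k\ne0$ in (2) can be neither discarded nor replaced by their lattice values.

## 3 Lattice sums

In this section $n,x\to\infty$ in an arbitrary way. Put
$$w=\max(1,1/h),\qquad b=hw=\max(1,h),\qquad B^2=nv(h).$$
Let $U_1,\dots,U_n$ be independent copies of $U$, and set
$$Y_i=|U_i|^\eta,\qquad S_n=\sum Y_i,\qquad \xi=S_n-x.$$

### 3.1 Preliminary estimates

As $h\to0$, Riemann sums show that $hY$ converges, in law and with all moments, to the Gamma distribution with shape $1/\eta$. Moreover,
$$Z(h)\sim Z_0(h):=2\Gamma(1+1/\eta)h^{-1/\eta},\qquad hm\to1/\eta,\qquad h^2v\to1/\eta.\tag{9}$$
As $h\to\infty$, for each fixed $k\ge1$,
$$\log Z(h)\sim EY^k\sim v\sim2e^{-h}.\tag{10}$$

**Lemma 2.** *With primes denoting derivatives in $x$,*

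* *(a) $x/w\asymp B^2/w^2\asymp\min(n,x)$, and in particular $w=o(x)$ and $hx\to\infty$;*
* *(b) $(\log h)'=O(1/x)$ and $(\log N)'=h+O(1/x)$;*
* *(c) $\log N\sim nH(h)\ge hx$ and $\log x=o(\log N)$.*

**Proof.** By (9), (10) and continuity, $v\asymp wm$ and $|E(Y-m)^3|\le Cw^2m$ for all $h>0$. Also $m\asymp w$ for $h\le1$, and $m\le C$ for $h\ge1$. This gives (a).

Part (b) follows from
$$h'=-\frac1{nv},\qquad(\log v)'=\frac{E(Y-m)^3}{nv^2},\qquad(nH(h))'=h .$$

For (c), note that $h^2B^2\asymp b\,hx$ and $1\le b\le hx$. Hence $\log N=nH(h)+O(\log(hx))$, while $nH(h)\ge hx$. If $h\ge1$, then $nH(h)\ge x$. If $h\le1$, then $nH(h)\ge cn\log(e/h)$ and $x\le Cn/h$. In both cases $\log x=o(nH(h))$. □

Take logarithms in (5) and move all terms containing $x$ to the left, leaving $2jL$ on the right. By Lemma 2, the left side has derivative $(1+o(1))h$ and is equivalent to $nH(h)$. For fixed $x$ it is $O(\log n)$ by (10). This proves the claims about $x_1,x_2$, including (6).

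Next let $G$ be independent of $S_n$, with density $\frac12h^3t^2e^{-ht}$ on $t>0$. Then $Ee^{-2\pi ik(S_n+G)}$ is the $k$-th coefficient in (2). Thus $\Pi_x$ is the density of $S_n+G$ modulo 1. This gives (3) and, with $g(t)=(\tau-t)_+^2e^{ht}$,
$$F(\tau):=E\sum_{k\in\mathbb Z}g(\xi+k)=2h^{-3}e^{h\tau}\,\Pi_x(x+\tau).\tag{11}$$
The function $F$ is increasing and convex, and $F(\tau+1)=e^hF(\tau)$.

Some term of the sum in (11) has $\tau-\xi-k\in[1,2)$, so $F(\tau)\ge e^{h\tau-2h}$. Together with termwise bounds in (2), this yields
$$|\Pi_x-1|\le h^3/100,\qquad \tfrac12e^{-2b}\le\Pi_x\le Cb.\tag{12}$$

We also need the fact that
$$|Z(h+is)|<Z(h)\qquad\text{for }\eta\notin\mathbb N,\quad h>0,\quad s\ne0.\tag{13}$$
The argument is classical. Equality would make all the numbers $sj^\eta/2\pi$ integers. Their differences of order $\lceil\eta\rceil$ would then be integers too. By the mean value theorem these differences are non-zero and tend to zero, which is impossible.

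**Lemma 3.** *The function $\Pi_x$ tends to 1 uniformly in each of the following cases:*

* *(a) $h\to0$;*
* *(b) $\eta\notin\mathbb N$ and $h=O(1)$;*
* *(c) $2^\eta$ is Diophantine and $\limsup h/\log x<1/(2^\eta-1)$.*

**Proof.** Case (a) follows from (12). Case (b) follows from (a), (13) and dominated convergence along subsequences.

In case (c) we may assume $h\to\infty$. Then $ne^{-2^\eta h}\asymp xe^{-(2^\eta-1)h}\ge x^\delta$ for some $\delta>0$. Considering the values $|U|=0$ and $|U|=2$, we get
$$|Z(z_k)/Z(h)|^{2}\le1-ce^{-2^\eta h}\operatorname{dist}(k2^\eta,\mathbb Z)^2 .$$
So the terms of (2) with $1\le|k|\le h^2$ contribute at most $2h^2\exp(-cx^\delta h^{-4A})$. This tends to zero because $h=O(\log x)$. The terms with $|k|>h^2$ contribute $O(1/h)$. □

### 3.2 The uniform asymptotics

**Proposition 1.** *Fix $a,A>0$. As $n,x\to\infty$, uniformly in $|\tau|\le Aw$,*
$$\sum_{l\in\mathbb Z^n}\big((x+\tau)^a-S(l)^a\big)_+^2\sim a^2x^{2a-2}\,hN(x)\,F(\tau).$$

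**Proof.** Put
$$\chi(t)=\frac{(x+\tau)^a-(x+t)^a}{ax^{a-1}(\tau-t)}\qquad\text{for }-x\le t<\tau,$$
and $\chi(t)=1$ otherwise. Since $w=o(x)$, we have $0\le\chi\le C$, and $\chi\to1$ uniformly for $t=O(w)$.

The vector $(U_1,\dots,U_n)$ takes the value $l$ with probability $e^{-hS(l)}/Z(h)^n$. Therefore the assertion is equivalent to
$$\sqrt{2\pi}\,B\,E\big[\chi(\xi)^2g(\xi)\big]\sim F(\tau).\tag{14}$$
It suffices to prove (14) along sequences $(n,x,\tau)$ on which $h\to h_0\in[0,\infty]$.

**Case 1: $h_0<\infty$.** We may assume that $h\tau\to s_0$ and that $x$ converges modulo 1. Introduce the measures
$$\mu=\sqrt{2\pi}\,hB\cdot\operatorname{Law}(h\xi),\qquad \nu=h\sum_{k\in\mathbb Z}\operatorname{Law}(h(\xi+k)).$$
After multiplication by $h^3$, the two sides of (14) become
$$\int\chi(t/h)^2(h\tau-t)_+^2e^t\,\mu(dt),\qquad\int(h\tau-t)_+^2e^t\,\nu(dt).$$
We show that $\mu$ and $\nu$ have uniformly bounded masses on unit intervals and a common non-zero periodic vague limit $\lambda$. Both integrals then tend to $\int(s_0-t)_+^2e^t\lambda(dt)>0$.

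The bound for $\nu$ is clear, since it has period $h$ and mass $h$ per period. Let $\varphi(s)=Ee^{ish(Y-m)}$. The variable $hY$ has bounded third moment and variance bounded away from zero. Hence $hB\asymp\sqrt n$, $|\varphi(s)|\le e^{-cs^2}$ in a fixed neighbourhood of zero, and $\varphi(s/hB)^n\to e^{-s^2/2}$.

Suppose first that $h_0>0$ and $\eta\in\mathbb N$. Then $\nu$ has mass $h$ at each point $h(k-x)$, and
$$\sqrt{2\pi}\,B\,P(S_n=k)=\frac{hB}{\sqrt{2\pi}}\int_{-\pi/h}^{\pi/h}\varphi(s)^ne^{-ish(k-x)}\,ds .$$
The values $Y=0$ and $Y=1$ have probabilities bounded away from zero, so $|\varphi(s)|\le e^{-cs^2}$ on the whole interval. The right side is therefore bounded in $k$, and tends to 1 for $k-x=O(1)$. This gives the claim.

Suppose now that $h_0=0$ or $\eta\notin\mathbb N$. Then $\nu$ tends to Lebesgue measure. For $h_0=0$ this is because its period vanishes. For $h_0>0$ it is because, by (13), $\xi$ becomes uniform modulo 1.

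For $\mu$ we use band-limited test functions, as in [3, Chapter 10]. On every compact set not containing zero, $|\varphi|$ is eventually bounded by a constant less than 1. This follows from the Gamma limit if $h_0=0$, and from (13) otherwise. Let $f$ be continuous and integrable, with compactly supported Fourier transform $\hat f$. Then
$$\int f(t-y)\,\mu(dt)=\frac{hB}{\sqrt{2\pi}}\int\hat f(s)e^{-isy}\varphi(s)^n\,ds .$$
This is bounded uniformly in $y$, and for $y=0$ it tends to $\hat f(0)=\int f$.

Apply this to the strictly positive function $f_0(t)=t^{-2}(\sin^2t+\sin^2(\sqrt2\,t))$ and to the functions $f_0(t)e^{ist}$. The first choice bounds $\mu$ on unit intervals. By Lévy's continuity theorem, the second gives weak convergence of $f_0\,d\mu$ to $f_0\,dt$. Hence $\mu$ tends to Lebesgue measure.

**Case 2: $h\to\infty$.** Put $q=e^{-h}$. Now $w=1$ and $B^2\sim x\sim2nq$. Since $F(\tau)$ can be as small as $e^{h\tau}q^2$ up to powers of $h$, the errors must be made smaller than this. We isolate a binomial component of $S_n$, in the spirit of the Bernoulli part decomposition [13].

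Let $\mathcal G$ be generated by the variables $U_i\mathbf 1_{|U_i|\ge2}$, and put
$$J=\#\{i:|U_i|\ge2\},\qquad S'=\sum Y_i\mathbf 1_{|U_i|\ge2},\qquad p=\frac{2q}{1+2q}.$$
Given $\mathcal G$, the variable $Q=S_n-S'$ is binomial with parameters $n-J$ and $p$. Hence
$$M:=E(S_n\mid\mathcal G)=np+\sum Y_i',\qquad Y_i'=(Y_i-p)\mathbf 1_{|U_i|\ge2},\qquad EM=x.$$

Choose $c_0,c_1>0$ with $(1-c_0)2^\eta=1+c_1$. For $|s|\le c_0h$,
$$\log Ee^{s(M-x)}\le\frac{ns^2}2E\big[(Y_1')^2e^{|s|Y_1'}\big]\le ns^2\sum_{j\ge2}j^{2\eta}q^{(1-c_0)j^\eta}\le Cs^2xq^{c_1}.$$
Fix $\delta>0$ and let $\mathcal A=\{|M-x|\le\delta\sqrt x\}$. The choice $s=\pm3h/(\delta\sqrt x)$ is admissible because $x\to\infty$. It gives
$$P(\mathcal A^c)\le2\exp\big(-3h+C\delta^{-2}h^2q^{c_1}\big)=O(q^3).\tag{15}$$
Moreover, $P(|U|\ge2)\le q$ for large $h$, and so
$$\sqrt n\,P(J>n/2)\le\sqrt n\,(4q)^{n/2}=O(q^3).\tag{16}$$

Set $t_k=k+S'-x$ and $\pi_k=\sqrt{2\pi}\,B\,P(Q=k\mid\mathcal G)$. The two sides of (14) are
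$$E\sum_k\pi_k\chi(t_k)^2g(t_k),\qquad E\sum_kg(t_k).$$

We use the local de Moivre–Laplace theorem: for a binomial variable $Q$ with variance $\varsigma^2\to\infty$,
$$\sup_k\Big|\sqrt{2\pi}\,\varsigma P(Q=k)-e^{-(k-EQ)^2/2\varsigma^2}\Big|\to0 .$$
This is uniform in the binomial parameters, since the characteristic function is bounded in modulus by $\exp(-\varsigma^2(1-\cos s))$. It gives $\pi_k\le C$ on $\{J\le n/2\}$, while $\pi_k\le C\sqrt n$ always.

For every outcome,
$$\sum_kg(t_k)\le Ce^{h\tau},\qquad\sum_{t_k\le\tau-3}g(t_k)\le Ce^{h\tau}q^3 .$$
By (15) and (16), we may therefore restrict both expectations to $\mathcal A$ and to $\tau-3<t_k<\tau$. The error is $O(e^{h\tau}q^3)=o(F(\tau))$.

For large $h$ we have $Y_i'\ge\mathbf 1_{|U_i|\ge2}$. Hence $J\le M-np=o(x)$ on $\mathcal A$, and the conditional variance of $Q$ is equivalent to $x$. For the remaining indices $k$,
$$|k-E(Q\mid\mathcal G)|=|t_k+x-M|\le\delta\sqrt x+A+3 .$$
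It follows that, uniformly,
$$e^{-\delta^2/2}-o(1)\le\pi_k\chi(t_k)^2\le1+o(1).$$
Since $\delta$ is arbitrary, (14) follows. □

## 4 Proof of Theorems 2, 1

### 4.1 Proof of Theorem 2

Substitute $T=1/r(x+\tau)$ in Lemma 1(2). Then $D=\inf_{\tau>0}D(\tau)$, where
$$D(\tau)=\frac{\sum_l\big((x+\tau)^\rho-S(l)^\rho\big)_+^2}{\big((x+\tau)^\rho-x^\rho\big)^2}.$$
Let $\bar w=\lceil w\rceil$. Proposition 1 with $a=\rho$ gives
$$D(\tau)\sim hN(x)F(\tau)/\tau^2\qquad\text{uniformly in }0<\tau\le5\bar w .$$

We check that larger $\tau$ can be ignored. We have $F(\tau+\bar w)\ge eF(\tau)$. For $j\bar w\le\tau\le(j+1)\bar w$ with $j\ge5$, this implies
$$\frac{F(\tau)}{\tau^2}\ge\frac{e^{j-1}}{(j+1)^2}\,\frac{F(\bar w)}{\bar w^2}\ge\frac{F(\bar w)}{\bar w^2}.$$
Similarly, $e^4/25>2$ implies that eventually $D(5\bar w)>D(\bar w)$. The function $D(\tau)$ is convex in the monotone parameter $1/((x+\tau)^\rho-x^\rho)$. Hence $D(\tau)\ge D(5\bar w)$ for $\tau\ge5\bar w$.

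Thus both infima may be taken over $(0,5\bar w]$. By (11), with $s=h\tau$,
$$D\sim hN(x)\inf_{\tau>0}\frac{F(\tau)}{\tau^2}=\frac{e^2}2N(x)K(x).\tag{17}$$
Lemma 1(2) and (1) complete the proof. □

### 4.2 Proof of Corollary 1

Let $x=x_2+z$ with $z=o(x_2)$. Lemma 2(b) gives $h\sim h_2$, and by (5) and (7),
$$\log u_\varepsilon^2=-(1+o(1))h_2z-\log K(x)+o(1).\tag{18}$$
The minimum of $4e^{s-2}/s^2$ is 1, attained only at $s=2$. So $\min\Pi_x\le K\le\max\Pi_x$, and (12) gives $|\log K|\le Chw$.

Therefore $u_\varepsilon\to\infty$ if $z/w\to-\infty$, and $u_\varepsilon\to0$ if $z/w\to+\infty$. Here
$$r_\varepsilon/r_\varepsilon^*-1\sim-\frac{\rho z}{2x_2},\qquad \frac{x_2}w\asymp\min(n,x_2).$$
The restriction $z=o(x_2)$ is removed by the monotonicity of $\gamma_\varepsilon$ in $r_\varepsilon$. The last assertion follows from (6), $x_j=nm(h_j)$ and Theorem 1, whose proof below does not use the corollary. □

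### 4.3 Proof of Theorem 1

Let $x=x_1$ and $h=h_1$. Put
$$g_0(s)=e^{s-1}\Pi_x(x+s/h),\qquad g_1(s)=\frac{hx}\rho\Big(\frac{\mathcal E(1/r(x+s/h))}{r^2(x)}-1\Big).$$
With $y=x+s/h$ we have
$$\frac{\mathcal E(1/r(y))}{r^2(x)}=\Big(\frac xy\Big)^\rho+\frac{\varepsilon^2}{r^2(x)\,y^\rho}\sum_l\big(y^{\rho/2}-S(l)^{\rho/2}\big)_+^2 .$$
Apply Proposition 1 with $a=\rho/2$, followed by (11) and (5). For every fixed $A$, uniformly in $|s|\le Ab$, this gives
$$g_1(s)=(1+o(1))g_0(s)-s+o(b).\tag{19}$$

By (12),
$$g_0(0)\le Cb,\qquad g_0\ge0,\qquad g_0(Ab)\ge\tfrac12e^{(A-2)b-1}.$$
For a sufficiently large constant $A$, both $g_0(s)-s$ and $g_1(s)$ are therefore larger at $s=\pm Ab$ than at $s=0$. The first function is convex in $s$ by (11), and the second is convex in $1/T$. So both attain their infima in $[-Ab,Ab]$.

At either minimizer $g_0=O(b)$. Hence (19) yields
$$\min g_1=\Omega(x)+o(b),\qquad \Omega(x)=O(b).$$

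Now $b/(hx)=w/x\asymp1/n+1/x$. Also $hx=O(L)$ by (6), so $\varepsilon^{1/3}=o(1/(hx))$. Lemma 1(1) gives the expansion.

In the two special cases $h_1=O(1)$, so $x_1\ge cn$. Lemma 3(a), (b) then gives $\Omega(x_1)\to0$, which proves the last assertion. □

## 5 Proof of Theorems 3, 4

### 5.1 Proof of Theorem 3

(1) By (18), it suffices to show that $\Pi_x\to1$ uniformly at $x=x_2-2t/h_2$. Under (a) or (b), this follows from (6) and Lemma 3.

Under (c) we may assume $h\to\infty$. By (6) and (10),
$$hx\sim4L,\qquad h\sim\log(n/x)=O(\log L).$$
Hence $x=L^{1+o(1)}$ and $\limsup h/\log x\le a-1<1/(2^\eta-1)$. Lemma 3(c) applies.

(2) The function (3) is positive and jointly continuous in $(h,y)$. For $h$ near $h_*$, the infimum defining $K$ can thus be restricted to a fixed compact subset of $(0,\infty)$. It follows that $K(x_2-2t/h_2)\to K_*(\vartheta-2t/h_*)$, and (18) gives the limit.

Let $\Pi_*$ be the function (3) with $h=h_*$. By (4), $K_*(y)=\min\Pi_*$ holds exactly when $\Pi_*(y+2/h_*)=\min\Pi_*$. No Fourier coefficient of $\Pi_*$ vanishes, so this is true for some $y$ but not for all. Thus $K_*$ is non-constant.

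(3) We prove a more general relation. If $\eta\in\mathbb N$, $x\to\infty$, $x=o(n)$ and $j=\lfloor x\rfloor$, then
$$u_\varepsilon^2\sim\beta_j\Big((j+1-x)^2+\frac j{2n}\Big).\tag{20}$$

Put $\omega=j+1-x$, $z=\tau-\omega$ and $q=e^{-h}\sim j/(2n)$. Since $S_n$ is an integer,
$$F(\tau)=\sum_i(x+\tau-i)_+^2e^{h(i-x)}.$$
The terms $i=j$ and $i=j+1$ give
$$e^{h(x-j)}F(\tau)\ge(1+z)^2+z_+^2/q .$$
For $0<z\le1$, the two sides differ by $O(q)$.

As $\tau\le\omega(1+z)+z_+$, the Cauchy–Schwarz inequality gives
$$e^{h(x-j)}\frac{F(\tau)}{\tau^2}\ge\frac1{\omega^2+q}.$$
This bound is attained asymptotically at $z=q/\omega$ if $\omega\ge q^{3/4}$, and at $z=1$ otherwise.

On $[j,j+1]$ we have $h'=O(1/x)$. So Lemma 2(b) gives
$$h(x)N(x)e^{-h(x-j)}\sim h(j)N(j).$$
Now (17) and Lemma 1(2) yield (20). The same estimate shows that $\beta_{j+1}\sim\beta_j\,j/(2n)$.

Under the assumptions of (3), we have $h_2\sim\log(n/k)\to\infty$. Equation (5) and Lemma 2(b) give
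$$\beta_k=e^{(\vartheta+o(1))h_2}=(n/k)^{\vartheta+o(1)}.$$
Hence $\beta_k\to\infty$, while $\beta_kk/n\to0$ and $\beta_{k+1}\to0$. At $x=k+1-t\beta_k^{-1/2}$, relation (20) gives $u_\varepsilon\to t_+$. □

**Remark 5.1.** Let $a>2^\eta/(2^\eta-1)$. Take integers $x\to\infty$, put $n=\lfloor x^a\rfloor$, and choose $\varepsilon$ so that $x_2=x$. Then $h\to\infty$, $n=L^{a+o(1)}$, and
$$nP(|U|\ge2)\asymp x^{1-(a-1)(2^\eta-1)}\to0 .$$
By (11), $F(\tau)\ge\tau^2P(\xi\in\mathbb Z)=(1-o(1))\tau^2$. So $K(x)\ge ch\to\infty$ by (17). At $t=0$ we obtain $\gamma_\varepsilon\to1$, rather than the limit $2\Phi(-1/2)$ of Theorem 3(1).

### 5.2 Proof of Theorem 4

Here $h\to0$, so $K\to1$, and (8) is equivalent to $N(x)\sim V(x)$. By (9),
$$\log N=\frac n\eta\log\frac1h+O(n),\qquad\log x=\log\frac1h+O(\log n).$$
Substitute these into (5) and use $x\asymp x_2$. We get
$$h\asymp\varepsilon^{4\eta/(n+4\sigma)}.\tag{21}$$

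Put $\Delta=\log(Z/Z_0)$ and $\bar h=n/(\eta x)\sim h$. The points $h$ and $\bar h$ minimize $Z(s)^ne^{sx}$ and $Z_0(s)^ne^{sx}$, respectively. By Stirling's formula,
$$V(x)\sim\frac{Z_0(\bar h)^ne^{\bar hx}}{\sqrt{2\pi n/\eta}} .$$
Since $h^2v\to1/\eta$, comparison of the two minima gives
$$n\Delta(h)+o(1)\le\log\frac{N(x)}{V(x)}\le n\Delta(\bar h)+o(1).\tag{22}$$

(1) Let $\zeta$ be the Riemann zeta function. In the Mellin integral
$$Z(h)=1+\frac1{\pi i}\int_{\operatorname{Re}s=1+1/\eta}\Gamma(s)\zeta(\eta s)h^{-s}\,ds,$$
move the contour to $\operatorname{Re}s=-3/2$. The poles at $1/\eta$, $0$ and $-1$ give
$$Z(h)=Z_0(h)-2\zeta(-\eta)h+O(h^{3/2}).$$
As $\eta$ is not an even integer, $\zeta(-\eta)\ne0$, and
$$\Delta(h)\sim-\frac{\zeta(-\eta)}{\Gamma(1+1/\eta)}\,h^{1+1/\eta}.$$
By (22), relation (8) holds if and only if $nh^{1+1/\eta}\to0$. By (21), this is the stated condition, that is,
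$$\log n-\frac{(4+8\sigma)L}{n+4\sigma}\to-\infty .$$
The two particular cases follow because eventually $\log n\le\log L$, and $\log n\sim\log L$ when $n\ge L/\log L$.

(2) For even $\eta$ and real $t,y$ we have $\operatorname{Re}(t+iy)^\eta\ge t^\eta/2-Cy^\eta$. Shifting the contour by $iy$ and optimizing in $y$, we find
$$\Big|\int e^{-t^\eta+2\pi ist}\,dt\Big|\le C\exp\big(-c|s|^{\eta/(\eta-1)}\big).$$
Poisson summation then gives
$$|\Delta(h)|\le C\exp\big(-ch^{-1/(\eta-1)}\big).$$
Under the stated condition, (21) implies $h^{-1/(\eta-1)}\ge c(\log L)^{1+\delta}$ for some $\delta>0$. Since $n\le L$, both bounds in (22) tend to zero.

For $\eta=2$, Poisson summation gives $\Delta(h)\sim2e^{-\pi^2/h}$. Suppose that $\liminf n\log\log L/L>8$. Then (21) gives $1/h\le C(\log L)^{1-\delta}$ for some $\delta>0$, while $n\ge L/\log\log L$. Hence $n\Delta(h)\to\infty$, and (8) fails by (22). □
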